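# Distributed Zeroth Order Optimization Over Random Networks: The Kiefer-Wolfowitz Rate Is Minimax Optimal up to Condition Number $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nodes on an i.i.d. random network that minimize the average of their $\mu$-strongly convex, $L$-smooth costs on $\mathbb R^d$. Each node sees $2d$ function values per iteration, with independent noise of variance $\sigma^2$. A well tuned Kiefer-Wolfowitz method has mean square error of order $(\sigma/\mu)\sqrt{\kappa d/(Nk)}$ after $k$ iterations, where $\kappa=L/\mu$. Known lower bounds for this class miss the factor $\sqrt\kappa$. We prove that this factor is necessary for every algorithm, even a centralized one, whenever $\kappa\le\sqrt d$. In that range, the minimax error is therefore determined up to a universal constant. We also prove that the threshold $\sqrt d$ is sharp up to logarithms. Above it, a new method improves on the Kiefer-Wolfowitz rate by a power of $\kappa/\sqrt d$.

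## 1. Introduction

Sahu, Jakovetic, Bajovic and Kar [1] studied networked nodes that minimize a sum of smooth, strongly convex costs from noisy function values. They gave a distributed Kiefer-Wolfowitz (KW) method [2] with mean square error (MSE) of order $k^{-1/2}$ on random networks that are connected on average. The exponent of $k$ cannot be improved [3].

The exponent alone does not say whether KW methods use their measurements efficiently. To reach MSE $\varepsilon/\mu$, the best KW guarantees require order $\kappa d^2\sigma^2/\varepsilon^2$ function values in total. The classical lower bound is $d^2\sigma^2/\varepsilon^2$. The factor $\kappa$ arises because the spacing of the finite differences must suit the most curved directions, while the error accumulates in the flattest ones. A method that learned the flat directions might avoid this loss. We determine when that is possible.

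We make two contributions.

1. If $\kappa\le\sqrt d$, every algorithm needs order $\kappa d^2\sigma^2/\varepsilon^2$ function values. The recursion of [1], retuned and with its differences taken along a random basis, attains this bound on every network that is connected on average.
2. For every $\kappa$, it suffices to take $\widetilde O\big((\sqrt\kappa\,d^{1/4}+\kappa^{7/8})\,d^2\sigma^2/\varepsilon^2\big)$ function values as $\varepsilon\to0$. Thus the KW rate ceases to be optimal once $\kappa$ exceeds $\sqrt d$ by a polylogarithmic factor.

We next discuss earlier work. Shamir [4] determined the rate for bounded $\kappa$. The upper bound $\kappa d^2\sigma^2/\varepsilon^2$ is known in the centralized case [5], [6], and a version for fixed networks appears in [7]. Our KW analysis is a routine adaptation of these. For general convex costs, Lattimore and György [8] obtain $\widetilde O(d^3\sigma^2/\varepsilon^2)$. Our second result improves on both upper bounds when $\sqrt d\ll\kappa\ll d^{8/7}$. The recent papers [9], [10] treat minimax rates under higher order smoothness. To our knowledge, no earlier lower bound for the present class, with independent noise, grows with $\kappa$.

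The closest precedent for our lower bound is Rajaraman's bound of order $d^{5/2}/\varepsilon^2$ for Lipschitz convex functions on a ball [11]. We borrow two ideas from it. One is to hide a vector inside a tube around the graph of a random matrix. The other is to show that the informative queries cannot span many directions. Here the costs must also be globally smooth and strongly convex with the right condition number, and must stay hard when queries may be arbitrarily far away. For the latter we use a wall function, in the spirit of [12]. The tools used in the new method are credited where they appear.

**Paper organization.** Section 2 gives the model and the KW method. Section 3 states and proves the main result. Section 4 compares the bounds on an example, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences. We put $\ell=4+\log(\kappa d)$, and $\widetilde O$ hides a factor $C\ell^C$. The random vector $B$ is uniform in the unit ball, and $G\sim\mathcal N(0,I/d)$.

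## 2. Model, Algorithm, and Preliminaries

The nodes seek the minimizer $x^*$ of
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d,\quad d\ge2 .$$
We write $f^*=f(x^*)$.

**Assumption A1.** Each $f_i$ is $C^2$, satisfies $\mu I\preceq\nabla^2f_i\preceq LI$, and has its minimizer within distance $R$ of the origin.

In particular, $\|x^*\|\le\kappa R$.

**Assumption A2.** The undirected communication graphs are i.i.d. and independent of all other randomness. Their Laplacians $\mathcal L(k)$ satisfy $\lambda_2(\mathbb E\mathcal L(k))>0$.

**Assumption A3.** A query of node $i$ at $x$ returns $\widehat f_i(x)$, which is $f_i(x)$ plus a fresh $\mathcal N(0,\sigma^2)$ error, with $\sigma>0$.

In each iteration, every node makes $2d$ queries anywhere in $\mathbb R^d$ and exchanges arbitrary messages with its current neighbors $\Omega_i(k)$. Algorithms may be randomized and may know all parameters and the horizon. The minimax MSE is
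$$\mathcal R_k=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_N}\ \max_i\ \mathbb E\|x_i(k)-x^*\|^2 .$$

### 2.1 Distributed Kiefer-Wolfowitz type optimization

For an invertible matrix $A$, let $f^A(x)=\mathbb Ef(x+AB)$. Draw a uniformly random orthonormal basis $v_1,\dots,v_d$ and set
$$g_A(x)=\tfrac12A^{-\top}\sum_{j=1}^d\big(\widehat f(x+Av_j)-\widehat f(x-Av_j)\big)v_j. \tag{1}$$
This estimator has three properties.

- Its mean is $\nabla f^A(x)$, by the divergence theorem [13].
- Its noiseless part is within $\frac12L\sqrt d\,\|A\|^2\|A^{-1}\|$ of $\nabla f(x)$, by Taylor's theorem.
- Its noise part is $\mathcal N\big(0,\frac{\sigma^2}2(AA^\top)^{-1}\big)$ and is independent of the basis.

We also use that, for convex $\phi$,
$$\phi(x)\le\mathbb E\phi(x+AB)\le\mathbb E\phi(x+\sqrt2AG). \tag{2}$$
Indeed, for $v$ uniform on the sphere, $t\mapsto\mathbb E\phi(x+tAv)$ is even and convex, and $\|B\|\le1\le\sqrt2\,\mathbb E\|G\|$.

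The distributed KW method starts from $x_i(0)=0$ and updates
$$x_i(k+1)=x_i(k)-\frac1N\sum_{j\in\Omega_i(k)}\big(x_i(k)-x_j(k)\big)-\alpha_kg_i(k). \tag{3}$$
Here $g_i(k)$ is (1) for $f_i$ at $x_i(k)$ with $A=c_kI$, and
$$\alpha_k=\frac1{\mu(k+1)},\qquad c_k^2=\frac\sigma\mu\sqrt{\frac d{2\kappa N(k+1)}} .$$

## 3. Performance Analysis

### 3.1 Main Result and Auxiliary Lemmas

**Theorem 3.1.** *Let A1–A3 hold, and put $r_k=\frac\sigma\mu\sqrt{\frac d{Nk}}$. There are universal constants $c,C,\kappa_0$ with the following properties.*

*1) If $\kappa\ge\kappa_0$, then for every $k\ge1$,*
$$\mathcal R_k\ge c\,\min\Big\{R^2,\ \min\{\kappa,\sqrt d\}^{1/2}\,r_k\Big\}.$$

*2) The method (3) satisfies*
$$\limsup_{k\to\infty}\ r_k^{-1}\sup_{f_1,\dots,f_N}\max_i\mathbb E\|x_i(k)-x^*\|^2\le3\sqrt\kappa .$$

*3) For all $\kappa$ and $d$,*
$$\limsup_{k\to\infty}\ r_k^{-1}\mathcal R_k\le C\ell^C\big(\sqrt\kappa\,d^{1/4}+\kappa^{7/8}\big)^{1/2}.$$

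For $\kappa_0\le\kappa\le\sqrt d$ and large $k$, parts 1 and 2 give
$$\mathcal R_k\asymp\sigma\sqrt{\frac{L\,d}{\mu^3Nk}},$$
with universal constants, whatever the network. Since $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$, part 1 also bounds the optimality gap from below. Part 3 shows that this formula fails for $\kappa\ge C\sqrt d\log^Cd$.

**Proof strategy and auxiliary lemmas.** Subsections 3.2 and 3.3 prove the lower bound. The minimizer is visible only from inside a narrow valley. Learning the valley takes order $d^3\sigma^2/(\kappa\varepsilon^2)$ queries, and working without it takes order $\kappa d^2\sigma^2/\varepsilon^2$. These costs cross at $\kappa=\sqrt d$.

Subsections 3.4 and 3.5 build the faster method. It first fits a Gaussian inside a high level set of $f$, where the signal is strong, and shapes the finite differences accordingly. It then uses the unknown level set itself as a regularizer, which it accesses by sampling. Subsection 3.6 combines these results.

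### 3.2 Costs with a hidden valley

Let $d=2m$ and $s\ge1$. The parameters are $u\in\mathbb R^m$ and $W\in\mathbb R^{m\times m}$ with $\|W\|\le4$. For $x=(p,q)\in\mathbb R^m\times\mathbb R^m$, put
$$y=s(q-Wp),\qquad T(x)=\sqrt{1+\|y\|^2},\qquad w(x)=10s\big(\sqrt{1+\|x\|^2}-7\big),$$
and let $\mathcal B_W=\{x:\|p\|^2+\|y\|^2\le1\}$.

Fix a smooth convex $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For a small universal $\gamma>0$, define
$$F_{W,u}(x)=\tfrac12\|x\|^2+w+\chi(T-w)+\gamma\langle u,p\rangle\,\psi(\|p\|^2+\|y\|^2).$$

**Lemma 3.2.** *(a) If $\|u\|\le16$, then $\frac12I\preceq\nabla^2F_{W,u}\preceq C_0s^2I$ for a universal $C_0$. The minimizer $(p^*,q^*)$ has norm at most $1$, and $\gamma u=-(p^*+W^\top q^*)$.*

*(b) For all $u$ and $x$, $\|\nabla_WF_{W,u}(x)\|_F\le Cs(1+\|u\|)$.*

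*Proof.* The function $H=w+\chi(T-w)$ has Hessian
$$\chi'\,\nabla^2T+(1-\chi')\nabla^2w+\chi''\,\nabla(T-w)\nabla(T-w)^\top,$$
which lies between $0$ and $Cs^2I$. Since $1\le T\le1+5s\|x\|$, we have $H=T$ for $\|x\|\le6.5$ and $H=w$ for $\|x\|\ge15$. The last term of $F$ vanishes outside $\mathcal B_W$, and $\mathcal B_W\subset\{\|x\|\le6\}$.

In the coordinates $(p,y)$, the Hessian of $\frac14\|p\|^2+T$ is at least $\frac13I$ on $\mathcal B_W$. In the same coordinates, the Hessian of the last term of $F$ has norm at most $C\gamma\|u\|\le\frac13$. Hence $F-\frac14\|x\|^2$ is convex. The map $x\mapsto(p,y)$ has norm at most $6s$, which gives the upper Hessian bound.

Let $x$ minimize $F_0=\frac12\|x\|^2+T+\gamma\langle u,p\rangle$. From $F_0(x)\le F_0(0)=1$ we get $\|x\|\le32\gamma$ and $T-1\le128\gamma^2$. For small $\gamma$ this gives $\|p\|^2+\|y\|^2<\frac12$. So $F=F_0$ near $x$, and $x$ minimizes $F$. Differentiating along the directions $(v,Wv)$, which leave $y$ fixed, gives $p+W^\top q+\gamma u=0$.

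For (b), $F$ depends on $W$ only through $y$, so $\nabla_WF=-s(\partial_yF)p^\top$. The vector $\partial_yF$ has norm at most $C(1+\|u\|)$ and vanishes for $\|x\|\ge15$. ∎

### 3.3 Information bounds

**Lemma 3.3.** *There is a universal $c_1>0$ with the following property. Suppose $s^4\le m$, and an algorithm makes $n\le c_1s^2m^2\varsigma^2$ adaptive queries to $F_{W,u}$ with $\mathcal N(0,\varsigma^2)$ noise. Then its output $\widehat x$ satisfies*
$$\sup_{\|W\|\le4,\ \|u\|\le16}\mathbb E\|\widehat x-x^*\|^2\ge\gamma^2/136 .$$

*Proof.* Give $W$ independent $\mathcal N(0,1/m)$ entries and condition on $\|W\|\le4$. This event has probability at least $\frac12$, since the expected norm is at most $2$. Independently, draw $u\sim\mathcal N(0,I/m)$. Let $Z$ consist of the algorithm's random seed, its queries $x_t=(p_t,q_t)$, and the answers.

*Step 1: the algorithm learns little about $W$.* The law of $W$ is $m$-strongly log-concave. It therefore satisfies the Bakry-Émery log-Sobolev inequality
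$$\operatorname{Ent}(g)\le\frac1{2m}\mathbb E\frac{\|\nabla g\|^2}g .$$
Fix $u$, apply this to the likelihood of $Z$, and integrate over $Z$, as in [14]. The score is $\varsigma^{-2}\sum_t\xi_t\nabla_WF(x_t)$, where $\xi_t$ are the noises, and its terms are martingale differences. Since $W$ and $u$ are independent, Lemma 3.2(b) bounds the mutual information:
$$I(W;Z)\le I(W;Z\mid u)\le\frac{Cns^2}{m\varsigma^2}\le Cc_1s^4m\le m^2 \tag{4}$$
for small $c_1$.

*Step 2: informative queries span few directions.* Let
$$S=\frac1n\sum_tp_tp_t^\top\,\mathbf 1\{x_t\in\mathcal B_W\}.$$
For a large universal $\Lambda$, let $E$ be the event that at least $m/2$ eigenvalues of $S$ exceed $\Lambda/(s^2m)$. We first bound $E$ under the law $\mathbb P_0$ in which $W$ and $Z$ keep their marginals but are independent.

Put $j=\lceil m/4\rceil$ and $\rho^2=\Lambda/(8s^2)$. Draw $t_1,\dots,t_j$ independently and uniformly from $\{1,\dots,n\}$. Call this tuple *good* if, for each $i$, the point $x_{t_i}$ lies in $\mathcal B_W$ and $p_{t_i}$ is at distance at least $\rho$ from the span of its predecessors.

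Fix $(W,Z)\in E$. Each such span has dimension less than $m/4$, so the trace of $S$ on its orthogonal complement is at least $2\rho^2$. This trace is the mean of the $[0,1]$-valued variable $\mathbf 1\{x_{t_i}\in\mathcal B_W\}\operatorname{dist}^2(p_{t_i},\text{span})$. Each draw therefore succeeds with probability at least $\rho^2$, and
$$\mathbb P_0(\text{good})\ge\rho^{2j}\,\mathbb P_0(E).$$

Conversely, fix $Z$ and a tuple that meets the distance conditions. For an unconditioned Gaussian $W$, the vector $Wp_{t_i}$ given its predecessors is Gaussian with covariance at least $\rho^2I/m$. Membership in $\mathcal B_W$ requires this vector to lie in a prescribed ball of radius $1/s$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so the probability is at most $(8e/\Lambda)^{m/2}$. Hence
$$\mathbb P_0(\text{good})\le2(8e/\Lambda)^{mj/2}.$$

Since $\rho^2\ge s^{-2}\ge e^{-m/2}$, the two bounds give $\mathbb P_0(E)\le2(8e^2/\Lambda)^{m^2/8}\le e^{-8m^2}$ for large $\Lambda$. By data processing and (4),
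$$\mathbb P(E)\le\frac{I(W;Z)+\log2}{\log(1/\mathbb P_0(E))}\le\frac14 .$$

*Step 3: the vector $u$ stays uncertain.* The observations are affine in $u$. Given $(W,Z)$, the law of $u$ is therefore Gaussian, with precision matrix at most $mI+\gamma^2n\varsigma^{-2}S$. Outside $E$, at least $m/2$ eigenvalues of this matrix are at most $m+\gamma^2c_1\Lambda m\le2m$, for small $c_1$. So every function $\widehat u$ of $(W,Z)$ has
$$\mathbb E\|\widehat u-u\|^2\ge\tfrac34\cdot\tfrac14=\tfrac3{16}.$$

Take $\widehat u$ to be the projection of $-(\widehat p+W^\top\widehat q)/\gamma$ on the ball of radius $16$. The event $\|u\|>16$ contributes at most $4\,\mathbb E\|u\|^4/256<\frac1{16}$. On its complement, Lemma 3.2(a) gives $\|\widehat u-u\|^2\le17\gamma^{-2}\|\widehat x-x^*\|^2$. The claim follows. ∎

### 3.4 Fitting a Gaussian inside a level set

In this subsection and the next, a single learner queries $f$ with $\mathcal N(0,\varsigma^2)$ noise, and
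$$\kappa^{-1}I\preceq\nabla^2f\preceq I,\qquad f(0)-f^*\le1 .$$
A *round* is a batch of queries chosen before any of them is answered. *Bounded* means bounded in terms of $\kappa$ and $d$ only. Put
$$M=(d+\kappa^{3/2})^{1/4},\qquad\eta=\frac M{\sqrt\kappa},\qquad Q=\sqrt\kappa M=\frac{\kappa^2+d\sqrt\kappa}{M^3},$$
and assume $\eta\le\frac12$. Define
$$\phi(x)=\frac{f(x)-f^*}M+\frac{\|x\|^2}{2\kappa},\qquad J(a,\Sigma)=\mathbb E\phi(a+\Sigma^{1/2}G)-\frac1{2d}\log\det\Sigma .$$
The function $\phi$ is nonnegative, $\frac1\kappa$-strongly convex and $\frac2M$-smooth, and $\phi(x^*)\le1$. The algorithm never needs the constant $f^*$. Call $(a,\Sigma)$ a *fit* if $J(a,\Sigma)\le\min J+\eta$.

**Lemma 3.4.** *Let $(a,\Sigma)$ be a fit.*

*(a) $\mathbb E\phi(a+\Sigma^{1/2}G)\le4$.*

*(b) Suppose $\mathbb E\phi(a'+\Sigma'^{1/2}G)\le K$, and let $s_i^2$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then*
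$$\frac1d\sum_i\min\{\eta^2s_i^2,1\}\le2\eta(K+3).$$

*Proof.* Let $S=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$. Compare the fit with the Gaussian $(1-t)(a+\Sigma^{1/2}G)+t(a'+\Sigma^{1/2}SG)$. Convexity of $\phi$ gives
$$t\,\mathbb E\phi(a+\Sigma^{1/2}G)+\frac1d\sum_i\log(1-t+ts_i)\le\eta+tK .$$
For (a), take $t=\frac12$, $a'=x^*$ and $\Sigma'=0$. For (b), take $t=\eta$. Then use $\log(1-\eta+\eta s)\ge\log(1+\eta s)-2\eta$ and $\min\{z^2,1\}\le2\log(1+z)$. ∎

**Lemma 3.5.** *For $\varsigma$ above a bounded threshold, $\widetilde O(Qd^2\varsigma^2)$ queries in a bounded number of rounds produce a pair that is a fit with probability at least $\frac9{10}$. The pair always satisfies $\|a\|^2\le8\kappa$ and $\Sigma\preceq\kappa I$.*

*Proof.* We use a spectral trust region, as in operator scaling [15]. The minimizer $(a_*,\Sigma_*)$ of $J$ satisfies $\Sigma_*^{-1}=\mathbb E\nabla^2\phi(a_*+\Sigma_*^{1/2}G)$, so $\frac M2I\preceq\Sigma_*\preceq\kappa I$. Lemma 3.4(a) gives $\|a_*\|^2\le8\kappa$.

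Let $\omega=\eta/(C'\ell)$ for a large constant $C'$. An epoch starts from $(a_0,\Sigma_0)$ with $\omega I\preceq\Sigma_0\preceq\kappa I$. It minimizes
$$J_0(a,S)=J(a,\Sigma_0^{1/2}S^2\Sigma_0^{1/2})$$
to expected accuracy $\omega$ over the convex set
$$\|a\|^2\le8\kappa,\qquad S=S^\top,\qquad\tfrac12I\preceq S\preceq2I,\qquad\|\Sigma_0^{1/2}S\|^2\le\kappa .$$
It then raises every eigenvalue of the new $\Sigma$ to at least $\omega$. This increases $J$ by at most $\omega$.

*Progress.* Let $D=\frac12\log(\Sigma_0^{-1/2}\Sigma_*\Sigma_0^{-1/2})$, and consider the path
$$a_t=(1-t)a_0+ta_*,\qquad X_t=a_t+\Sigma_0^{1/2}e^{tD}G .$$
Gaussian integration by parts gives
$$\frac{d^2}{dt^2}\mathbb E\phi(X_t)=\mathbb E\big[\dot X_t^\top\nabla^2\phi\,\dot X_t\big]+\frac1d\operatorname{tr}\big(\mathbb E[\nabla^2\phi]\,\Sigma_0^{1/2}D^2e^{2tD}\Sigma_0^{1/2}\big)\ge0 .$$
The log determinant is affine in $t$, so $J$ is convex along the path.

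The point $(a_t,e^{tD})$ is feasible at $t_0=1/\log(\kappa/\omega)$. Indeed, $\|t_0D\|\le\frac12$ and $e^{2tD}\preceq(1-t)I+te^{2D}$. An epoch therefore takes the expected gap $\Delta$ to at most $(1-t_0)\Delta+2\omega$. The gap at $(0,I)$ is $O(\ell)$, so after $O(\ell^2)$ epochs its expectation is at most $\eta/10$. Markov's inequality gives the stated probability.

*Cost.* The function $J_0$ is $1$-strongly convex for the squared norm $\|a\|^2/\kappa+\|S\|_F^2/(4d)$. Observe $\phi(a+\Sigma_0^{1/2}SG)-\phi(0)$, with noise variance $2\varsigma^2/M^2$, and multiply it by the Gaussian score
$$\Big(d\,\Sigma_0^{-1/2}S^{-1}G,\ \ \operatorname{sym}\big(S^{-1}(d\,GG^\top-I)\big)\Big).$$
Adding the known gradient of the log determinant term gives an unbiased estimate of $\nabla J_0$. An average of $b$ such estimates has second moment, in the dual norm, at most
$$\Gamma=\Gamma_0+\frac{C\varsigma^2}{bM^2}\Big(\frac{\kappa d^2}\omega+d^3\Big),$$
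where $\Gamma_0\ge1$ is bounded. Projected stochastic gradient descent with weighted averaging has expected error at most $2\Gamma/n$ after $n$ steps [16]. Take $n=\lceil4\Gamma_0/\omega\rceil$, and take $b$ just large enough for error $\omega$. For large $\varsigma$, the number of queries is
$$\widetilde O\big((\kappa^2/M^4+d\sqrt\kappa/M^3)\,d^2\varsigma^2\big).\qquad∎$$

The next lemma is a variant of the Gaussian comparison of Bizeul and Klartag [17]. We prove the form we need from Klartag's theorem [18]: a log-concave law on $\mathbb R^d$ with covariance $\Gamma$ has Poincaré constant at most $C\log(2d)\|\Gamma\|$.

**Lemma 3.6.** *Let $Z$ be log-concave with mean $\bar z$ and covariance $0\prec\Gamma\preceq(\kappa/d)I$. Let $\lambda=C\ell^2$ with $C$ large, and let $X\sim\mathcal N(\bar z,\Gamma/\lambda)$. Then $\mathbb E\phi(X)\le\mathbb E\phi(Z)+1$.*

*Proof.* Subtract the tangent plane of $\phi$ at $\bar z$ and change variables. We may then assume that $Z$ is isotropic and $0\le\phi(v)\le\kappa\|v\|^2/d$.

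Eldan's stochastic localization [19] is a martingale of log-concave laws that starts at the law of $Z$. It is driven by a Brownian motion $\mathsf B$. Its means $m_t$ and covariances $\Gamma_t$ satisfy
$$dm_t=\Gamma_t\,d\mathsf B_t,\qquad d\Gamma_t=\sum_iH_{e_i}\,d\mathsf B_t^i-\Gamma_t^2\,dt .$$
Here $H_v=\mathbb E[\langle v,Y\rangle YY^\top]$, where $Y$ has the centered law at time $t$.

Let $t_*$ be the first time that $\Gamma_t$ leaves $[\frac12I,2I]$. Before $t_*$, for a unit vector $v$, the Cauchy-Schwarz and Poincaré inequalities give
$$\|H_v\|_F^2=\mathbb E[\langle v,Y\rangle\,Y^\top H_vY]\le C\sqrt\ell\,\|H_v\|_F .$$
By symmetry of the third moment tensor, $v^\top\sum_iH_{e_i}^2v=\|H_v\|_F^2\le C\ell$. The exponential inequality for continuous matrix martingales now gives
$$\mathbb P(t_*\le t)\le2d\,e^{-c/(t\ell)}\qquad\text{for }t\le\tfrac1{16}.$$

Let $\widetilde m$ follow $m$ until $t_*$ and have diffusion matrix $I$ afterwards. Its diffusion matrix is always at least $\frac12I$. Itô's formula, applied to the convex functions $v\mapsto\mathbb E\phi(v+\frac12\mathsf B_{t-s})$, shows that $\mathbb E\phi(\frac12\mathsf B_t)\le\mathbb E\phi(\widetilde m_t)$. Moreover,
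$$\mathbb E\phi(\widetilde m_t)\le\mathbb E\phi(m_t)+C\kappa\,\mathbb P(t_*\le t)^{1/2},$$
and $\mathbb E\phi(m_t)\le\mathbb E\phi(Z)$ by Jensen's inequality. Take $t=4/\lambda$. ∎

### 3.5 One stage of the faster method

**Proposition 3.7.** *There is a bounded $\varsigma_0$ with the following property. With $\widetilde O(Qd^2)\max\{\varsigma,\varsigma_0\}^2$ queries in a bounded number of rounds, the learner can find $x$ such that $f(x)-f^*\le\frac14$ with probability at least $\frac12$.*

*Proof.* By adding noise, we may assume $\varsigma\ge\varsigma_0$. Apply Lemma 3.5, and condition on $(a,\Sigma)$ being a fit.

*Step 1: two smoothings.* Put $\tau=10^{-3}$ and $\delta=\tau/M$. Define
$$\Sigma_1=\delta^2\Sigma+\tau I,\qquad A_1=(\Sigma_1/2)^{1/2},\qquad A=\big((\Sigma+MI)/2\big)^{1/2},$$
$$\widetilde f=f^{A_1},\qquad V(z)=\mathbb E\,\phi\Big(\frac{z+a+AB}2\Big).$$
We will minimize the fine smoothing $\widetilde f$, using the coarse smoothing $V$ as a regularizer. By (2), convexity, smoothness and Lemma 3.4(a),
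$$\widetilde f\big((1-\delta)x+\delta a\big)\le f(x)+5\tau, \tag{5}$$
$$\frac{\|z+a\|^2}{8\kappa}\le\phi\Big(\frac{z+a}2\Big)\le V(z)\le\frac{\phi(z)+5}2 . \tag{6}$$
The function $V$ is $\frac1{4\kappa}$-strongly convex and $\frac12$-smooth. The point $x^\circ=(1-\delta)x^*+\delta a$ satisfies $\widetilde f(x^\circ)\le f^*+5\tau$ and $V(x^\circ)\le5$.

*Step 2: an idealized method.* We combine continuous exponential weights with the averaging scheme of [20]. Put
$$P=\lceil64\kappa/\tau^2\rceil,\qquad\beta=\frac{d\ell}\tau,\qquad b_t=\tau+\frac tP,\qquad\alpha_t=\frac1{Pb_t}.$$
Let $\pi_t$ have density proportional to $e^{-\Psi_t}$, where
$$\Psi_t(z)=\beta\big[\tau(1+t/P)V(z)+\langle\theta_t,z\rangle\big].$$
Start from $\theta_0=0$, $x_0=\delta a$ and $z_0\sim\pi_0$. For $t=1,\dots,P$, set
$$y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\qquad g_t=\nabla\widetilde f(y_t)+\xi_t,\qquad\theta_t=\theta_{t-1}+g_t/P,$$
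$$z_t\sim\pi_t,\qquad x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t .$$
The noises $\xi_t\sim\mathcal N(0,v\Sigma_1^{-1})$ are independent, and $v$ is chosen below.

Let $\bar z_t$ and $\Gamma_t$ be the mean and covariance of $\pi_t$, and let $K_t=\int V\,d\pi_t$. Since $\nabla^2\Psi_t\succeq(d/\kappa)I$, the Brascamp-Lieb inequality gives $\Gamma_t\preceq(\kappa/d)I$. In particular, $\bar z_t$ is Lipschitz in $\theta_t$, and by induction all iterates have bounded second moments. Convexity and integration by parts give $\int\Psi_0\,d\pi_0\le\min\Psi_0+d$, so $K_0\le6$.

*Step 3: stability under noise.* We claim that
$$\operatorname{tr}(\Sigma_1^{-1}\Gamma_t)\le D_1(1+K_t),\qquad D_1=C\ell^2Q. \tag{7}$$
Strong convexity alone would give order $\kappa$ in place of $Q$, so this inequality is the source of the improvement.

Apply Lemma 3.6 to $(Z+a)/2$ with $Z\sim\pi_t$, and use (6). Lemma 3.4(b) then applies with $\Sigma'=d\,\Gamma_t/(4\lambda)$ and $K=K_t+1$. Order the numbers $s_i$ decreasingly. Since $\Sigma_1\succeq\delta^2\Sigma$ and $\Sigma_1\succeq\tau I$, the $i$-th largest eigenvalue of $d\,\Sigma_1^{-1}\Gamma_t$ is at most
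$$\min\{4\lambda s_i^2/\delta^2,\ \kappa/\tau\}\le C\lambda\kappa\min\{\eta^2s_i^2,1\}.$$
Summing over $i$ and using $\kappa\eta=Q$ proves (7).

Choose $v=\tau P/(2\beta D_1)$. The Jacobian of $\bar z_t$ with respect to $\xi_t$ is $-\beta\Gamma_t/P$. Gaussian integration by parts gives
$$-\mathbb E\langle\xi_t,\bar z_t-x^\circ\rangle=\frac{\beta v}P\,\mathbb E\operatorname{tr}(\Sigma_1^{-1}\Gamma_t)\le\frac\tau2(1+\mathbb EK_t). \tag{8}$$

*Step 4: convergence.* Let $\Phi_t=-\beta^{-1}\log\int e^{-\Psi_t}$. The Gibbs variational principle states that
$$\beta\Phi_t=\min_\nu\Big\{\int\Psi_t\,d\nu-\mathsf h(\nu)\Big\},$$
where $\mathsf h$ is differential entropy, and the minimum is attained at $\pi_t$. Using $\pi_t$ as a candidate at time $t-1$ gives
$$\Phi_t-\Phi_{t-1}\ge\frac1P\big(\tau K_t+\langle g_t,\bar z_t\rangle\big).$$

At time $P$, use the candidate $\nu=\mathcal N(x^\circ,I/d)$, for which $\int V\,d\nu\le6$. At time $0$ we have $\Phi_0\ge-\mathsf h(\pi_0)/\beta$. The covariance bound gives $\mathsf h(\pi_0)-\mathsf h(\nu)\le\frac d2\log\kappa$. Therefore
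$$\frac1P\sum_{t=1}^P\big(\tau K_t+\langle g_t,\bar z_t-x^\circ\rangle\big)\le13\tau. \tag{9}$$

Next, $x_t-y_t=\alpha_t(z_t-z_{t-1})$. Smoothness of $\widetilde f$ at $y_t$, followed by convexity at $x_{t-1}$ and $x^\circ$, gives
$$b_t\widetilde f(x_t)\le b_{t-1}\widetilde f(x_{t-1})+\frac1P\Big[\widetilde f(x^\circ)+\langle\nabla\widetilde f(y_t),z_t-x^\circ\rangle\Big]+\frac{\|z_t-z_{t-1}\|^2}{2\tau P^2}.$$
By (6) and the choice of $P$, the last terms have total expectation at most $\frac\tau{4P}\sum_{t=0}^P\mathbb EK_t$. In the expected inner product, $z_t$ may be replaced by $\bar z_t$. By (5), $\widetilde f(x_0)-\widetilde f(x^\circ)\le2$. Summing over $t$ and using (8) and (9), we obtain
$$(1+\tau)\,\mathbb E\big[\widetilde f(x_P)-\widetilde f(x^\circ)\big]+\frac\tau{4P}\sum_{t=1}^P\mathbb EK_t\le16\tau .$$
Since $\widetilde f\ge f$, it follows that
$$\mathbb Ef(x_P)-f^*\le21\tau,\qquad\sum_{t=1}^P\mathbb EK_t\le88P. \tag{10}$$
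The idealized method thus fails with probability at most $84\tau<\frac1{10}$.

*Step 5: sampling by noisy gradients.* Define an *ideal call* with matrix $A'$ and effort $\rho$ to return
$$\nabla f^{A'}(x)+\mathcal N\big(0,(2\rho A'A'^\top)^{-1}\big).$$
Each $g_t$ is an ideal call with effort $1/v$. Their total effort is $P/v=\widetilde O(dQ)$.

To sample $\pi_t$, run the diffusion
$$dz=-A^2\nabla\Psi_t(z)\,ds+\sqrt2A\,d\mathsf B_s$$
from $z=-a$ for time $T$. In the coordinates $A^{-1}z$, this is a Langevin diffusion whose potential is $\varrho$-strongly convex, with $\varrho=dM/(2\kappa)$.

For such a diffusion, the time-$T$ laws from two points at distance $r$ have relative entropy at most $\varrho r^2/(2(e^{2\varrho T}-1))$ [21]. Average the second point over $\pi_t$ and use (6). The relative entropy to $\pi_t$ is then at most $4dK_t/(e^{2\varrho T}-1)$. By (10) and Pinsker's inequality, $T=C\ell/\varrho$ makes the expected total variation errors of all the samples sum to at most $\frac1{10}$.

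Replace the diffusion by its Euler scheme with step $h$. By Girsanov's theorem, the relative entropy between the two is at most $h(1+\|\theta_t\|^2)$ times a bounded factor. A step $h$ depending only on $\kappa$ and $d$ therefore adds at most $\frac1{10}$ to the total error.

The only unknown part of $\nabla\Psi_t(z)$ is $\zeta\,\nabla f^{A/2}\big(\frac{z+a}2\big)$, with a known coefficient $\zeta\le d\ell/M$. Estimate this gradient by an ideal call with effort $h\zeta^2$. The resulting noise in the Euler step is exactly $\mathcal N(0,2hA^2)$, so the measurement noise itself supplies the Brownian increment. The total effort for all the samples is at most
$$(P+1)\,T\,(d\ell/M)^2=\widetilde O(d\kappa^2/M^3)=\widetilde O(dQ).$$

*Step 6: realizing the ideal calls.* For a call with effort $\rho$, average $\lceil\rho\varsigma^2\rceil$ copies of (1). Add Gaussian noise to reach the prescribed covariance. The result equals an ideal call plus an independent error of variance $O(\varsigma^{-2})$, uniformly in $x$.

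The number of calls is bounded, as are their matrices, their efforts, and the inverses of both. For large $\varsigma_0$, the resulting total variation error is at most $\frac1{10}$, and each call costs at most $4d\rho\varsigma^2$ queries.

The total cost is $\widetilde O(Qd^2\varsigma^2)$. The five failure probabilities (fit, idealized method, mixing, discretization, calls) sum to at most $\frac12$. ∎

### 3.6 Proof of Theorem 3.1

**Part 1.** We may assume $d=2m$, since for odd $d$ we can add a known quadratic in the last coordinate. Put $\kappa_0=2C_0$ and
$$n=2dNk,\qquad s^2=\min\Big\{\frac\kappa{2C_0},\sqrt m\Big\},\qquad r^2=\min\Big\{R^2,\ \frac{\sqrt{c_1}\,sm\sigma}{2\mu\sqrt n}\Big\}.$$
Give every node the cost $2\mu r^2F_{W,u}(x/r)$. By Lemma 3.2, A1 holds.

A single learner can simulate the entire network using $n$ queries to $F_{W,u}$ with noise level $\varsigma=\sigma/(2\mu r^2)$. The choice of $r$ gives $n\le c_1s^2m^2\varsigma^2$. Lemma 3.3 yields $\mathcal R_k\ge\gamma^2r^2/136$, which is the claim.

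**Part 2.** Let $\bar x(k)$ be the network average, and put
$$e_k=\mathbb E\|\bar x(k)-x^*\|^2,\qquad\Delta_k=\frac1N\sum_i\mathbb E\|x_i(k)-\bar x(k)\|^2 .$$
The $O(\cdot)$ terms below may depend on all parameters except $k$, but are uniform over the costs.

Put $\nu=\lambda_2(\mathbb E\mathcal L)/N$. Since $(I-\mathcal L/N)^2\preceq I-\mathcal L/N$, Young's inequality gives
$$\Delta_{k+1}\le(1-\nu/2)\Delta_k+O\big(k^{-3/2}+k^{-2}(e_k+\Delta_k)\big).$$

The function $f^{c_kI}$ is $\mu$-strongly convex and lies between $f$ and $f+Lc_k^2/2$. Hence
$$\langle\nabla f^{c_kI}(x),x-x^*\rangle\ge\mu\|x-x^*\|^2-Lc_k^2/2 .$$
The conditional mean of $\frac1N\sum_ig_i(k)$ differs from $\nabla f^{c_kI}(\bar x(k))$ by at most $L^2\Delta_k$ in mean square. Its noise part has second moment $d\sigma^2/(2Nc_k^2)$. Therefore
$$e_{k+1}\le(1-\mu\alpha_k)e_k+\alpha_kLc_k^2+\frac{\alpha_k^2d\sigma^2}{2Nc_k^2}+\frac{\alpha_kL^2}\mu\Delta_k+O\big(k^{-2}(1+e_k+\Delta_k)\big).$$

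Adding the two recursions shows that $e_k+\Delta_k=O(1)$. The first then gives $\Delta_k=O(k^{-3/2})$. The second becomes
$$(k+1)e_{k+1}\le ke_k+\frac\sigma\mu\sqrt{\frac{2\kappa d}{N(k+1)}}+O(1/k).$$
Summing gives $e_k\le2\sqrt{2\kappa}\,r_k+O(k^{-1}\log k)$. The disagreement is negligible, so part 2 follows.

**Part 3.** If $\eta>\frac12$, then $Q>\kappa/2$ and part 2 suffices. Otherwise, first consider a single learner who queries $f$ with noise variance $\sigma^2/N$. Let $\varepsilon_j=2^{-j}L\kappa^2R^2$ and start at the origin. Stage $j=1,\dots,j_*$ aims to reduce the optimality gap from $\varepsilon_{j-1}$ to $\varepsilon_j$.

At the current point $x$, apply Proposition 3.7 to
$$z\mapsto f\big(x+z\sqrt{\varepsilon_{j-1}/L}\big)/\varepsilon_{j-1},$$
independently $n_j=C(j_*-j+1)$ times. Discard outputs farther than $2\sqrt{2\varepsilon_{j-1}/\mu}$ from $x$. Estimate $f$ at each remaining output from $\lceil Cn_j\sigma^2/(N\varepsilon_j^2)\rceil$ queries, and move to the output with the smallest estimate. Stay at $x$ if no output remains.

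If the earlier stages succeeded, stage $j$ fails with probability at most $4^{-(j_*-j+1)}$. If it is the first to fail, the discarding rule keeps the final squared error below $C\varepsilon_j/\mu$. The MSE is thus at most $C\varepsilon_{j_*}/\mu$. The number of queries is
$$\widetilde O\Big(\frac{Qd^2\sigma^2}{N\varepsilon_{j_*}^2}\Big)+O(j_*^3),$$
and they are made in $O(j_*^2)$ rounds. Choose the largest $j_*$ for which the number of queries is at most $dk$. For large $k$, the MSE is $\widetilde O(\sqrt Q\,r_k)$.

To run this on the network, the nodes first flood a common random seed. They all query the same points, and after each round they flood their answers for $\lceil\log^2k\rceil$ iterations. The averaged answers are queries to $f$ with variance $\sigma^2/N$. By A2, all floods finish except with probability $o(1/k)$. Projecting the outputs on the ball of radius $\kappa R$ makes that event negligible. The total time is $k/2+O(\log^4k)\le k$ for large $k$. Finally, $Q\le\sqrt\kappa\,d^{1/4}+\kappa^{7/8}$. ∎

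## 4. Example

Let $\kappa$ be a power of $d$. The table gives bounds on the total number of function values needed for MSE $\varepsilon/\mu$ as $\varepsilon\to0$. Entries are in units of $\sigma^2/\varepsilon^2$, and logarithms are omitted.

| $\kappa$ | Lower bound [4] | Lower bound, Theorem 3.1 | Upper bound, Theorem 3.1 | Upper bound [6], [8] |
|---|---|---|---|---|
| $d^{1/4}$ | $d^2$ | $d^{9/4}$ | $d^{9/4}$ | $d^{9/4}$ |
| $d^{1/2}$ | $d^2$ | $d^{5/2}$ | $d^{5/2}$ | $d^{5/2}$ |
| $d^{2/3}$ | $d^2$ | $d^{5/2}$ | $d^{31/12}$ | $d^{8/3}$ |
| $d$ | $d^2$ | $d^{5/2}$ | $d^{23/8}$ | $d^3$ |

## 5. Conclusion

For condition numbers up to $\sqrt d$, a consensus-based KW recursion is asymptotically minimax optimal, up to a universal constant, on every i.i.d. network that is connected on average. This holds jointly in the dimension, the number of nodes, the noise level and both curvature bounds. Beyond that threshold its rate is no longer optimal, because learning the shape of the level sets pays for itself.

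Two questions remain open. Our bounds do not match for $\kappa\gg\sqrt d$, so the exact order there is unknown. The faster method also relies on Gaussian noise of known variance and on a long horizon, and we do not have a practical version of it.

## References

[1] A. K. Sahu, D. Jakovetic, D. Bajovic and S. Kar, "Distributed zeroth order optimization over random networks: A Kiefer-Wolfowitz stochastic approximation approach," arXiv:1803.07844, 2018.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, 1952.

[3] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, 1990.

[4] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[5] A. Agarwal, O. Dekel and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," *COLT*, 2010.

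[6] A. Akhavan, M. Pontil and A. B. Tsybakov, "Exploiting higher order smoothness in derivative-free optimization and continuous bandits," *NeurIPS*, 2020.

[7] A. Akhavan, M. Pontil and A. B. Tsybakov, "Distributed zero-order optimization under adversarial noise," arXiv:2102.01121, 2021.

[8] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *COLT*, 2023.

[9] H. Zhang et al., "Sharp minimax rates for highly smooth strongly convex zeroth-order optimization," arXiv:2610.00276, 2026.

[10] T. Loginov et al., "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[11] N. Rajaraman, "The price of hidden curvature," preprint, 2026. Cited from memory for its ideas; none of its results is used in our proofs.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

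[13] A. Flaxman, A. Kalai and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[14] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade, "A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors," *ISIT*, 2019.

[15] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, "Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing," *STOC*, 2018.

[16] S. Lacoste-Julien, M. Schmidt and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[17] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors," preprint, 2025.

[18] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

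[19] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[20] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[21] F.-Y. Wang, "Harnack inequalities on manifolds with boundary and applications," *J. Math. Pures Appl.*, 2010.
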